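# THE EXACT PRICE OF FEEDBACK IN SPCA-BASED CONTINUAL LEARNING ON GAUSSIAN TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yang, Tiomoko and Wang showed that continual learning by supervised PCA (SPCA) with optimal labels never forgets and can profit from later tasks. Their tasks are fixed in advance. We determine how much of this guarantee any learner can keep when later tasks may depend on the classifiers it has already published. We consider $T=o(d)$ symmetric two-class Gaussian tasks in dimension $d$, each with identity covariance and of order $d$ samples. After task $t$ the learner publishes a linear classifier for the first task. Its regret $R_t$ is its worst-case expected excess error over the best SPCA labels. Without feedback, $R_t=O(t/d)$ is attainable. With feedback, every learner with vanishing regret obeys $R_1R_t\ge(1-o(1))\Gamma^2(t-1)/d$ for an explicit $\Gamma>0$, so accuracy now must be traded against accuracy later. Every such learner is matched at all times, up to a factor $1+o(1)$ and an additive $O(1/d)$, by a variant of SPCA that holds samples in reserve and releases them on a fixed schedule. The minimax regret is $(1+o(1))\Gamma\beta_T/\sqrt d$, where $\beta_1=0$ and $\beta_{k+1}$ is the positive solution of $\beta-1/\beta=\beta_k$.

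## 1 INTRODUCTION

**Label optimization paradigm.** An SPCA classifier is a linear combination of empirical class means, whose coefficients are the training labels. The *OSCL* algorithm of Yang et al. (2023) chooses these labels to minimize a predicted error. A new task can always be given the label zero, so the optimal error on an old task never increases. This is their Theorem 2. Related tasks make the error decrease, an effect called *backward transfer*.

**Challenges raised by feedback.** A continual learner is in use between tasks, and its outputs may be used to select, generate or poison later data. A new task can then resemble the *sampling noise* of an old one, and a learner may mistake this resemblance for a relation between the tasks. Freezing the old classifier removes the danger, but it also removes all backward transfer.

**State of the art.** The analyses of label optimization discussed in Section 2 treat the task means as independent of the training samples. Attacks that use the current model to cause forgetting have been demonstrated against particular algorithms (Abbasi et al., 2023). Adaptive data analysis gives minimax rates, up to constants, for answering scalar Gaussian queries (Wang et al., 2016). To our knowledge, the limit that feedback places on backward transfer has not been determined.

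**Contributions of the paper.** We work with linear classifiers in the isotropic Gaussian model of Section 3, with no restriction on memory or computation.

- We characterize the regret curves of all learners with vanishing regret on one protected task, with matching leading constants (Theorems 1 and 2).
- We deduce a sharp product inequality between present and future regret, and the exact minimax regret (Corollaries 1 and 2). With only two tasks, feedback already changes the rate from $O(1/d)$ to $\Theta(1/\sqrt d)$.
- For learners that start by publishing the usual SPCA classifier, we give a reflection that turns backward transfer into forgetting (Proposition 2). It can drive *OSCL* to chance level.

**Outlines.** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the main results and Section 5 applies them. The longer proofs are in the appendix.

**Notations.** $\varphi$ is the standard normal density and $Q(x)=\int_x^\infty\varphi$. For an orthogonal projector $P$, we write $P^\perp=I-P$. Limits are taken as $d\to\infty$, and error terms are uniform in the time $t$. The constant $C$ depends only on the parameters $s,c_0$ below and may change between occurrences.

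## 2 Related works

### 2.1 Continual learning

Abbasi et al. (2023) poison a new task using the current model, and show experimentally that regularization-based learners then forget. Tian et al. (2026) obtain minimax rates for multi-task learning with contaminated tasks. Hanneke & Xu (2026) and Chakraborty & Maity (2026) study the cost of not knowing how fixed source tasks relate to a target. The cost studied here has a different source, namely the learner's own earlier outputs.

### 2.2 Supervised Principal Component Analysis

Tiomoko et al. (2021) derived optimal labels for multi-task SPCA, and Yang et al. (2023) brought label optimization to continual learning. Nguyen & Couillet (2023) argue by the cavity method that these labels attain the Bayes risk for a fixed number of isotropic Gaussian tasks. Blanchard et al. (2024) prove oracle and minimax bounds for convex combinations of many empirical means. None of these works lets a task depend on a published classifier.

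### 2.3 On adaptive data analysis

Protecting a holdout from an adaptive analyst goes back to Dwork et al. (2015) and Blum & Hardt (2015); see also Hardt (2017). The closest result to ours is that of Wang et al. (2016), who build on Russo & Zou (2016). For $k$ queries of variance $\sigma^2$ from a sufficiently rich Gaussian class, they place the minimax squared error between $\sqrt{k-1}\,\sigma^2/(2\sqrt3)$ and $2(\sqrt{k-1}+1)\sigma^2$. Their proof also balances early error against late error. In our problem the environment supplies data and the learner outputs a whole classifier. We obtain the entire trade-off curve, including its constant.

Releasing information in stages is familiar from differential privacy (Koufogiannis et al., 2016). Our proofs use the van Trees inequality (Gill & Levit, 1995) and Gaussian conditioning in the manner of Bolthausen (2014).

## 3 Preliminaries

### 3.1 Continual learning framework

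**Assumption 1 (Gaussian tasks).** *Task $t$ has two equally likely classes $\mathcal N(\pm\mu_t,I_d)$ and $n$ training samples. After multiplication by their class signs, the samples equal $\mu_t$ plus independent standard Gaussian vectors, which are independent of $\mu_t$ and of the past.*

Let $\hat\mu_t$ be the mean of the signed samples of task $t$. We protect the first task and write $\mu=\mu_1$.

**Assumption 2 (High-dimensional asymptotics).** *We have $c=d/n\to c_0\in(0,\infty)$. The number of tasks satisfies $2\le T=o(d)$, and may be constant. For a fixed $s>0$, we have $|\,\|\mu\|^2-s\,|\le d^{-1/4}$.*

After task $t$, a *learner* publishes a unit vector $w_t$. This may be any measurable function of all samples seen so far and of a private random seed. The learner may know $s$ and $T$. The classifier $x\mapsto\operatorname{sign}\langle w_t,x\rangle$ has error $\epsilon(w_t)=Q(\langle w_t,\mu\rangle)$ on task 1.

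A *stream* first fixes $\mu$. It then chooses each $\mu_{t+1}$ as a measurable function of $w_1,\dots,w_t$, the samples of tasks $2,\dots,t$, and its own independent seed. It never sees the samples of task 1.

### 3.2 SPCA-based continual learning algorithm

Because the model is symmetric, we give opposite labels to the two classes of a task. The SPCA direction is then $\hat M\tilde y$, where $\hat M=[\hat\mu_1,\dots,\hat\mu_t]$ and $\tilde y\in\mathbb R^t$. If $\Pi_t$ projects onto the range of $\hat M$, the best labels have error
$$\epsilon_t^\star=Q(\|\Pi_t\mu\|).$$
The ranges are nested, so $\epsilon^\star_{t+1}\le\epsilon^\star_t$ on every stream. This is the mechanism of Theorem 2 of Yang et al. (2023). We ask how closely a learner can follow this benchmark, and define its *regret* as
$$R_t=\sup_{\text{streams}}\mathbb E\,[\epsilon(w_t)-\epsilon_t^\star].$$
Small regret rules out both forgetting and missed transfer. A learner is *consistent* if $\max_{t\le T}R_t\le o(1)$.

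For fixed means with Gram matrix $G$, the labels that minimize the predicted error form the first column of $(G+cI)^{-1}G$. In this paper, *OSCL* means this rule with $G$ estimated by $\hat M^\top\hat M-cI$.

**Remark 1 (Without feedback).** *If the means are fixed in advance, OSCL has regret $O(t/d)$.* The rule is essentially the estimator of Efron & Morris (1972). We verify the bound in Appendix D for comparison.

The following constants are used throughout:
$$\rho=\frac{s^2}{s+c},\qquad v=\frac{sc}{s+c},\qquad \psi(x)=\frac{\varphi(\sqrt x)}{2\sqrt x},\qquad \psi_0=\psi(\rho),\qquad\Gamma=v\psi_0 .$$
Here $\rho$ is the asymptotic squared margin of single-task SPCA, and $v=s-\rho$ is the room left for transfer.

## 4 Theoretical analysis and optimization framework

A *schedule* is a sequence of integers $h_1\ge\dots\ge h_T\ge1$ with $h_1=o(d)$ and $\sum_{j<T}1/h_j=o(1)$. One should think of $h_t$ as the number of samples of task 1 still held in reserve at time $t$. Define
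$$F_t(h)=\psi_0\Big(\frac{v^2h_t}{d}+\sum_{j<t}\frac1{h_j}\Big).\tag{1}$$
The first term is the cost of not yet using the reserve. The second is the cost of evaluating each new task on the reserve available when it arrived.

### 4.1 A lower bound for every learner

**Theorem 1 (Every learner pays for a reserve).** *Under Assumptions 1–2, for every consistent learner there is a schedule $h$ such that*
$$R_t\ge(1-o(1))F_t(h)-O(1/d)\qquad\text{for all }t\le T.$$

*Proof-sketch.* Put a Gaussian prior on $\mu$. The stream extracts an estimate $p_t$ of $\mu$ from the published classifiers, and adds a small unknown multiple $\theta_t(\mu-p_t)$ to the next task mean. To match the best labels, the learner must estimate $\theta_t$. We arrange the covariances so that the Fisher information on $\theta_t$ is proportional to the squared distance between $p_t$ and the posterior mean given task 1. That squared distance is also part of the regret at time $t$. The full proof is in Appendix B.

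The hard streams need no unusually strong tasks. With high probability, all their means have squared norm $s+o(1)$.

### 4.2 Optimization framework

Set $h_0=n$. The reserve at time $t$ consists of the first $h_t$ signed samples of task 1, and $V_t$ is its mean. The block released at time $t$ consists of samples $h_t+1,\dots,h_{t-1}$. It has size $k_t=h_{t-1}-h_t$ and mean $A_t$.

**Algorithm 1 (SPCA with a reserve).** Maintain a subspace $S$, its projector $P$, and a vector $u\in S$. Start from $S=\{0\}$ and $u=0$, and put $\hat s=\|A_1\|^2-d/k_1$. For $t=1,\dots,T$:

1. *Evaluate.* If $t\ge2$, let $q=P^\perp\hat\mu_t/\|P^\perp\hat\mu_t\|$. Add $\langle q,V_{t-1}\rangle q$ to $u$, and adjoin $q$ to $S$.
2. *Release.* If $k_t>0$, let $B=P^\perp A_t$. Add $(\hat s-\|u\|^2)_+\,B/\|B\|^2$ to $u$, and adjoin $B$ to $S$.
3. *Publish* $w_t=u/\|u\|$, or a fixed unit vector if $u=0$.

The output is a linear combination of samples, so this is SPCA with labels that vary between blocks. The algorithm stores $O(T)$ vectors.

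**Theorem 2 (A reserve suffices).** *Under Assumptions 1–2, Algorithm 1 with any schedule $h$ satisfies*
$$R_t\le(1+o(1))F_t(h)+O(1/d)\qquad\text{for all }t\le T.$$

*Proof-sketch.* The published vectors reveal the reserve only inside $S$. Each new task is evaluated in a direction orthogonal to $S$, where the reserve is still fresh. A released block needs no evaluation, because its coefficient is determined by the remaining signal $\|P^\perp\mu\|^2$. The full proof is in Appendix C.

### 4.3 On the extension to all tasks

**Proposition 1.** *Under Assumptions 1–2, suppose that at time $t$ the learner publishes a classifier for every task $\tau\le t$. Suppose that the stream sees these classifiers but no samples, and that all means have squared norm at least $s/2$. Measure the regret on task $\tau$ against $Q(\|\Pi_t\mu_\tau\|)$. Then the minimax value of the largest regret over $\tau\le t\le T$ is $\Theta(\sqrt{T/d})$.*

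The proof is in Appendix D.

## 5 Applications

### 5.1 On the stability-plasticity dilemma

**Corollary 1.** *Under Assumptions 1–2, every consistent learner satisfies*
$$R_\tau R_t\ge(1-o(1))\,\Gamma^2\,\frac{t-\tau}{d}\qquad\text{for all }\tau<t\le T.$$
*The constant is attained for $(\tau,t)=(1,T)$.*

*Proof.* A schedule is nonincreasing, so
$$F_\tau F_t\ge\psi_0^2\cdot\frac{v^2h_\tau}{d}\cdot\frac{t-\tau}{h_\tau}.$$
Theorem 1 gives $(R_\tau+C/d)(R_t+C/d)\ge(1-o(1))F_\tau F_t$. By consistency, the left side is $R_\tau R_t+o(1/d)$. For equality, apply Theorem 2 with $h_1=\dots=h_{T-1}$ and $h_T=1$, where $T\ll h_1\ll d$. ∎

The usual dilemma arises because tasks compete for a shared model. This one arises with a dedicated classifier and unlimited memory.

### 5.2 The exact minimax regret

Let $\beta_1=0$ and $\beta_{k+1}=\big(\beta_k+\sqrt{\beta_k^2+4}\big)/2$, so that $\beta_{k+1}-1/\beta_{k+1}=\beta_k$. Then $\beta_2=1$ and $\beta_3=(1+\sqrt5)/2$. The identity $\beta_{k+1}^2=\beta_k^2+2-\beta_{k+1}^{-2}$ gives $k-1\le\beta_k^2\le2(k-1)$ and $\beta_k\sim\sqrt{2k}$.

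**Corollary 2.** *Under Assumptions 1–2,*
$$\inf_{\text{learners}}\ \max_{t\le T}R_t=(1+o(1))\,\frac{\Gamma\beta_T}{\sqrt d}.$$
*Algorithm 1 attains this value with $h_t=\max\{1,\lceil\beta_{T+1-t}\sqrt d/v\rceil\}$.*

*Proof.* With $\lambda_t=vh_t/\sqrt d$, equation 1 reads
$$F_t=\frac{\Gamma}{\sqrt d}\Big(\lambda_t+\sum_{j<t}\frac1{\lambda_j}\Big).$$
For $\lambda_t=\beta_{T+1-t}$ the bracket telescopes to $\beta_T$, and rounding up adds at most $O(1/d)$ to $F_t$. Theorem 2 gives the upper bound.

Nearly minimax learners are therefore consistent, so Theorem 1 applies to them. It remains to show that if positive $\lambda_1,\dots,\lambda_T$ make every bracket at most $b$, then $b\ge\beta_T$. This is clear for $T=1$. In general $\lambda_1\le b$, and the brackets of the sequence $\lambda_2,\dots,\lambda_T$ are at most $b-1/\lambda_1\le b-1/b$. By induction $b-1/b\ge\beta_{T-1}$, and hence $b\ge\beta_T$. ∎

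### 5.3 Forgetting without a reserve

Fix $t$ task means and rotate them by a common Haar orthogonal matrix. Call the result $\mu_1,\dots,\mu_t$ the *original* stream. Its *mirrored* stream keeps $\mu_1$ and replaces each later $\mu_j$ by $O\mu_j$, where $O=2w_1w_1^\top-I$. It can be produced by reflecting the later samples, which requires knowing only $w_1$.

**Proposition 2 (Transfer becomes forgetting).** *Under Assumption 1, for all $n$ and $d$, every learner with $w_1=\hat\mu_1/\|\hat\mu_1\|$ satisfies*
$$\mathbb E_{\rm mirr}\,\epsilon(w_t)-\mathbb E\,\epsilon(w_1)\ \ge\ \mathbb E\,\epsilon(w_1)-\mathbb E_{\rm orig}\,\epsilon(w_t)-2Q(\sqrt n\|\mu\|).$$

*Proof.* In the original stream, the law of $(\mu,\hat\mu_1,\dots,\hat\mu_t)$ is rotation invariant. Its conditional law given $\hat\mu_1$ is therefore invariant under $O$, which fixes $\hat\mu_1$. Since $O^2=I$,
$$(\mu,\hat\mu_1,O\hat\mu_2,\dots,O\hat\mu_t)\overset{\rm law}{=}(O\mu,\hat\mu_1,\hat\mu_2,\dots,\hat\mu_t).$$
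The left side has the law of the mirrored stream. The centered samples and the learner's seed are independent of these vectors. Hence
$$\mathbb E_{\rm mirr}\,\epsilon(w_t)=\mathbb E_{\rm orig}\,Q(\langle w_t,O\mu\rangle).\tag{2}$$
Put $\alpha=\langle w_1,\mu\rangle$. If $\alpha\ge0$, then
$$\langle w_t,\mu\rangle+\langle w_t,O\mu\rangle=2\alpha\langle w_t,w_1\rangle\le2\alpha .$$
In this case $Q(\alpha+x)+Q(\alpha-x)$ is even in $x$ and nondecreasing for $x\ge0$. So $Q(\langle w_t,\mu\rangle)+Q(\langle w_t,O\mu\rangle)\ge2Q(\alpha)$. The event $\alpha<0$ has probability $Q(\sqrt n\|\mu\|)$, and taking expectations proves the claim. ∎

As an example, let the original stream repeat one task $t$ times, with $t$ fixed and $c=s$. Then $\hat M^\top\hat M\to s(\mathbf 1\mathbf 1^\top+I)$, so the *OSCL* labels become equal and positive. Moreover $\langle\hat\mu_1,O\mu\rangle\to s$, and $\langle\hat\mu_j,O\mu\rangle\to2\rho-s=0$ for $j\ge2$. The limiting error is thus $Q\big(\sqrt{st/(t+1)}\big)$ on the original stream. By equation 2, it is $Q\big(\sqrt{s/(t(t+1))}\big)$ on the mirrored one.

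Table 1: Limiting error of *OSCL* on task 1 for $s=c=4$, computed from these formulas.

| Tasks seen | 1 | 2 | 10 | $t\to\infty$ |
|---|---|---|---|---|
| Original stream | 7.9% | 5.1% | 2.8% | 2.3% |
| Mirrored stream | 7.9% | 20.7% | 42.4% | 50% |

This does not contradict Yang et al. (2023), whose means are fixed. It shows that their algorithm needs that hypothesis.

## 6 Concluding remarks

On isotropic Gaussian tasks with feedback, the best SPCA labels can still be tracked, and equation 1 gives the exact leading-order cost. Among consistent learners, the only choice that matters to this order is the release schedule.

We have not determined the constant when all tasks are protected. General covariances, nonlinear published classifiers and $T$ proportional to $d$ also remain open.

## APPENDIX

Section A collects elementary facts. Sections B and C prove Theorems 1 and 2. Section D proves Remark 1 and Proposition 1.

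## A PRELIMINARY FACTS

For $k\ge l$, the singular values of a $k\times l$ standard Gaussian matrix lie in $[\sqrt k-\sqrt l-x,\ \sqrt k+\sqrt l+x]$ with probability at least $1-2e^{-x^2/2}$ (Davidson & Szarek, 2001). The case $l=1$ controls Gaussian norms.

We call an event *negligible* if its probability is $e^{-\Omega(\sqrt d)}$. A union of $O(T)$ such events is negligible. A variable with bounded second moment contributes $O(1/d)$ to an expectation on a negligible event.

**Lemma 1.** *Let $u$ lie in the range of an orthogonal projector $P$, and put $L=\|u-P\mu\|^2$. Suppose that $\|\Pi_t\mu\|^2\le\|P\mu\|^2+J$ with $J\ge0$. If $L<\|P\mu\|^2$, then*
$$\epsilon(u/\|u\|)-\epsilon_t^\star\le\psi(\|P\mu\|^2-L)\,(L+J).$$
*If $\|P\mu\|^2$ is at least a positive constant $\rho_0$, the left side is $O(L+J)$ for every value of $L$.*

*Proof.* The condition on $L$ gives $\alpha=\langle u,\mu\rangle/\|u\|>0$. The squared distance from $P\mu$ to the line $\mathbb Ru$ is $\|P\mu\|^2-\alpha^2$, which is at most $L$. The function $x\mapsto Q(\sqrt x)$ has derivative $-\psi(x)$, and $\psi$ is decreasing. This proves the first claim. For the second, use the first if $L\le\rho_0/2$, and otherwise bound the left side by $1$. ∎

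## B DERIVATION OF THE LOWER BOUND

### B.1 The hard stream

Fix a consistent learner and set
$$\eta=\frac Td+\max_t(R_t)_+\to0,\qquad K=\eta^{-1/8},\qquad f=\frac{T}{d\sqrt\eta}\le\sqrt\eta,\qquad\gamma=s+c .$$
Draw $\mu\sim\mathcal N(0,sI/d)$. Its posterior mean given task 1 is $m_1=(s/\gamma)\hat\mu_1\sim\mathcal N(0,\rho I/d)$. The residual $r=\mu-m_1\sim\mathcal N(0,vI/d)$ is independent of the samples of task 1.

We define the stream recursively. Suppose that it has been defined up to time $t$. Let $P_t$ project onto the span of $\hat\mu_2,\dots,\hat\mu_t$, with $P_1=0$, and put $\tilde p_t=\sqrt\rho\,P_t^\perp w_t$. Let $p_1=\tilde p_1$. For $t\ge2$, let $p_t$ be whichever of $\tilde p_t$ and $p_{t-1}$ has the smaller *expected* squared distance to $m_1$. This choice is deterministic, so the stream can compute $p_t$. Also $\|p_t\|\le\sqrt\rho$. Define
$$\Delta_t=m_1-p_t,\qquad e_t=\mathbb E\|\Delta_t\|^2,\qquad x_t=e_t+f,\qquad a_t^2=\frac K{dx_t}.$$
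The numbers $e_t$ and $x_t$ are nonincreasing in $t$. Since $x_t\ge f$,
$$y_t:=\sum_{j<t}\frac{v^2}{dx_j}\le v^2\sqrt\eta,\qquad H_t:=\sum_{j<t}a_j^2=\frac{Ky_t}{v^2}\le\eta^{3/8}.\tag{3}$$

Draw $\theta_t$ independently, with density $a_t^{-1}\cos^2(\pi\theta/(2a_t))$ on $[-a_t,a_t]$. This density has Fisher information $\pi^2/a_t^2$. The next mean is
$$\mu_{t+1}=\theta_t(\mu-p_t)+g_t .$$
Given $\theta=(\theta_j)_j$, the vectors $g_j$ are jointly centered Gaussian, with
$$\mathbb E[g_ig_j^\top\mid\theta]=(s\delta_{ij}-v\theta_i\theta_j)\,I/d .$$
By equation 3, this is a valid covariance for large $d$. The pair $(\theta,g)$ is independent of $\mu$, of the sample noise and of the learner's seed. The law of $(\theta_j,g_j)_{j<t}$ involves only $a_1,\dots,a_{t-1}$, so the recursion is well defined.

Outside a negligible event, $\mu$ satisfies Assumption 2. For each such $\mu$, the construction is an allowed stream with seed $(\theta,g)$. Thus
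$$R_t\ge\mathbb E[\epsilon(w_t)-\epsilon_t^\star]-O(1/d).\tag{4}$$

### B.2 On the distribution of the observations

We have
$$\hat\mu_{j+1}=\theta_j\Delta_j+N_j,\qquad N_j=\theta_jr+g_j+(\hat\mu_{j+1}-\mu_{j+1}).\tag{5}$$
Let $\omega$ collect the samples of task 1, the centered samples of the later tasks and the learner's seed. Given $\theta$, the vectors $r,N_1,N_2,\dots$ are jointly centered Gaussian and independent of $\omega$, with
$$\mathbb E[N_iN_j^\top\mid\theta]=\gamma\delta_{ij}I/d,\qquad\mathbb E[rN_j^\top\mid\theta]=v\theta_jI/d .$$
In particular, $\theta,\omega,N_1,N_2,\dots$ are mutually independent.

The vectors $w_t$ and $\Delta_t$ are functions of $(\omega,\hat\mu_2,\dots,\hat\mu_t)$. By induction, they are measurable with respect to $\mathcal F_t=\sigma(\theta,\omega,N_1,\dots,N_{t-1})$. Given $\mathcal F_t$, the vector $\mu$ is Gaussian with covariance at most $vI/d$ and mean
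$$m_t=m_1+\frac v\gamma\sum_{j<t}\theta_jN_j .$$
Given $\theta$, the vector $m_t$ is centered Gaussian with covariance $\big(\rho+\frac{v^2}{\gamma}\sum_{j<t}\theta_j^2\big)I/d$. Hence
$$\mathbb E(\|m_t\|-\sqrt\rho)^2\le C(H_t^2+1/d).\tag{6}$$
The vector $\tilde m_t=m_1+\frac v\gamma\sum_{j<t}\theta_j\hat\mu_{j+1}$ lies in the range of $\Pi_t$, and
$$\|\tilde m_t-m_t\|=\frac v\gamma\Big\|\sum_{j<t}\theta_j^2\Delta_j\Big\|\le CH_t(\|m_1\|+1).\tag{7}$$

Let $W_t=[\hat\mu_2,\dots,\hat\mu_t]$. It differs from the Gaussian matrix $[N_1,\dots,N_{t-1}]$ by at most $\sqrt{H_t}\,(\|m_1\|+\sqrt\rho)$ in Frobenius norm. So there is an event $\mathcal E$, with negligible complement, on which
$$\|m_t\|^2=\rho+o(1)\ \ (1\le t\le T),\qquad\sigma_{\min}(W_t)^2\ge(1-o(1))\gamma\ \ (2\le t\le T).\tag{8}$$

### B.3 From classification error to distance

Let $\tilde w=\tilde m_t/\|\tilde m_t\|$, or any unit vector in the range of $\Pi_t$ if $\tilde m_t=0$. Then $\epsilon^\star_t\le\epsilon(\tilde w)$.

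Since $Q''$ is bounded, every $\mathcal F_t$-measurable unit vector $w$ satisfies
$$\mathbb E[\epsilon(w)\mid\mathcal F_t]=Q(\langle w,m_t\rangle)+O(1/d).$$
Write $b=\|m_t\|$ and $\alpha=\langle w_t,m_t\rangle$. On $\mathcal E$, equation 7 shows that the angle between $\tilde w$ and $m_t$ is $O(H_t)$, so $b-\langle\tilde w,m_t\rangle\le CH_t^2$. Equation 4 now gives
$$R_t\ge\mathbb E[Q(\alpha)-Q(b)]-C(H_t^2+1/d).$$
Since $|\alpha|\le b$, we have $Q(\alpha)-Q(b)\ge\varphi(b)(b-\alpha)$. Moreover,
$$2\sqrt\rho\,(b-\alpha)=\|\sqrt\rho\,w_t-m_t\|^2-(b-\sqrt\rho)^2 .$$
With equations 6 and 8, this yields
$$R_t\ge(1-o(1))\,\psi_0\,\mathbb E\|\sqrt\rho\,w_t-m_t\|^2-C(H_t^2+1/d).\tag{9}$$
For $t=1$ it reads
$$R_1\ge(1-o(1))\psi_0e_1-O(1/d).\tag{10}$$
Therefore $e_1\le C\eta$ and $x_1\le C\sqrt\eta$. For $t\ge2$ we have $y_t\ge(t-1)v^2/(dx_1)$. Together with equation 3, this gives
$$H_t^2+Kt/d\le C\eta^{1/4}y_t\qquad(t\ge2).\tag{11}$$

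### B.4 The two sources of regret

Let $t\ge2$. Define the estimator $\hat\theta=(\gamma/v)W_t^+(\sqrt\rho\,w_t-m_1)$, where $W_t^+$ is the pseudo-inverse. We have the orthogonal decomposition
$$\sqrt\rho\,w_t-\tilde m_t=(\tilde p_t-m_1+P_tm_1)+\frac v\gamma W_t(\hat\theta-\theta_{<t}).\tag{12}$$

*First summand.* By construction, $\mathbb E\|\tilde p_t-m_1\|^2\ge e_t$. On $\mathcal E$, equations 5 and 8 give
$$\|P_tm_1\|^2\le C\|W_t^\top m_1\|^2\le C\sum_{j<t}\big(a_j^2\|\Delta_j\|^2+\langle m_1,N_j\rangle^2\big).$$
Here $a_j^2e_j\le K/d$ and $\mathbb E\langle m_1,N_j\rangle^2=\rho\gamma/d$. Therefore
$$\mathbb E\|P_tm_1\|^2\le CKt/d.\tag{13}$$

*Second summand.* Let $\bar\theta_j$ be $\hat\theta_j$ clipped to $[-a_j,a_j]$. It is a function of $(\omega,W_t)$. Given $(\theta,\omega)$, the density of $W_t$ is a constant times
$$\prod_{j<t}\exp\Big(-\frac d{2\gamma}\|\hat\mu_{j+1}-\theta_j\Delta_j\|^2\Big),$$
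where $\Delta_j$ is a function of $\omega$ and the earlier columns only.

Let $Z_j$ be the derivative in $\theta_j$ of the logarithm of the joint density of $(\theta_{<t},W_t)$ given $\omega$. It is the sum of the prior score and $(d/\gamma)\langle\Delta_j,N_j\rangle$. The vector $N_j$ is centered and independent of $(\theta,\Delta_j)$, so
$$\mathbb EZ_j^2=\frac{\pi^2}{a_j^2}+\frac{de_j}\gamma\le\frac{dx_j}\gamma\Big(1+\frac{\gamma\pi^2}K\Big).$$
The prior density vanishes at $\pm a_j$, so integration by parts gives $\mathbb E[(\bar\theta_j-\theta_j)Z_j]=1$. Cauchy–Schwarz now gives the van Trees bound
$$\mathbb E(\bar\theta_j-\theta_j)^2\ge(1-o(1))\frac{\gamma}{dx_j}.$$
Clipping can only reduce the error, and $\sum_j(\bar\theta_j-\theta_j)^2\le4H_t$ everywhere. Equation 8 therefore implies
$$\mathbb E\Big\|\frac v\gamma W_t(\hat\theta-\theta_{<t})\Big\|^2\ge(1-o(1))\,y_t-O(1/d).\tag{14}$$

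*Combination.* By equations 7, 11 and 13, both $\tilde m_t-m_t$ and $P_tm_1$ have second moment at most $C\eta^{1/4}y_t$. We remove them using $\|X+Y\|^2\ge(1-\delta)\|X\|^2-\|Y\|^2/\delta$ with $\delta=\eta^{1/8}$. Equations 9, 11, 12 and 14 then give
$$R_t\ge(1-o(1))\,\psi_0\,(e_t+y_t)\qquad(2\le t\le T).\tag{15}$$

### B.5 Derivation of the schedule

It remains to replace $e_t$ by $x_t=e_t+f$. Equation 15 at time $T$ gives $y_T\le C\eta$.

If $t\le T/2$, then $y_T\ge(T-t)v^2/(dx_t)$. So $x_t\ge T/(Cd\eta)$, which means $f\le C\sqrt\eta\,x_t$. Taking $t=1$ shows that $x_1=(1+o(1))e_1\le C\eta$.

If $t>T/2$, then $t-1\ge T/4$. So $y_t\ge(t-1)v^2/(dx_1)\ge T/(Cd\eta)$, which means $f\le C\sqrt\eta\,y_t$.

In both cases $f=o(x_t+y_t)$. Equations 10 and 15 thus give
$$R_t\ge(1-o(1))\psi_0(x_t+y_t)-O(1/d)\qquad\text{for all }t\le T.$$
Put $h_t=\lceil dx_t/v^2\rceil$. These integers are nonincreasing, with $h_1=o(d)$ and $\sum_{j<t}1/h_j\le y_t=o(1)$. So $h$ is a schedule, and $F_t(h)\le\psi_0(x_t+y_t)+O(1/d)$. This proves Theorem 1. ∎

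**Remark 2 (One look is enough).** Corollary 1 with $\tau=1$ remains true if regret is defined using only streams whose later means depend on nothing but $\mu$, $w_1$ and the seed. To see this, take $p_t=p_1$ throughout and discard the first summand of equation 12. Equation 10 is unchanged, and equation 15 becomes $R_t\ge(1-o(1))\psi_0y_t$. Section B.5 still gives $e_1\sim x_1$, and now $x_1y_t=v^2(t-1)/d$.

One may also require all means to have squared norm at least $s/2$. Replacing any shorter mean by $\mu$ changes the stream only on a negligible event.

## C DERIVATION OF THE UPPER BOUND

Fix a stream. All estimates below are uniform over streams.

### C.1 On the distribution of the reserve

At each stage of Algorithm 1, let $\mathcal G$ be the $\sigma$-field generated by the stream's seed, the later tasks' samples received so far, the released samples, and the projections onto $S$ of the reserved samples $\xi_i$.

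**Lemma 2.** *The projector $P$, the vector $u$ and all published classifiers are $\mathcal G$-measurable. Given $\mathcal G$, the vectors $P^\perp(\xi_i-\mu)$, for $i$ in the reserve, are independent with law $\mathcal N(0,P^\perp)$.*

*Proof.* Both claims hold initially. Measurability is preserved by the update formulas. The $\sigma$-field grows in three ways.

- A new task arrives. Its mean is $\mathcal G$-measurable and its noise is fresh, so the conditional law of the reserve is unchanged.
- A block is released. This reveals some of the conditionally independent vectors and leaves the law of the others unchanged.
- An already measurable unit vector $q\perp S$ is adjoined. This reveals the coordinates along $q$, which are conditionally independent of the components orthogonal to $S$ and $q$. ∎

### C.2 Error of a release

Write $\nu=P^\perp\mu$, $D=\|\nu\|^2$ and $L=\|u-P\mu\|^2$. Let $A$ be the mean of $k$ currently reserved samples, and put $B=P^\perp A$. By Lemma 2, given $\mathcal G$ we have $B\sim\mathcal N(\nu,P^\perp/k)$. Hence
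$$\langle B,\mu\rangle=D+\sqrt{D/k}\;\zeta,\qquad\|B\|^2\ge(1-o(1))\,d/k,\tag{16}$$
where $\zeta$ is conditionally standard normal and the inequality holds outside a negligible event. For the inequality, keep only the component of $B$ orthogonal to $S$ and $\nu$. It is a centered Gaussian vector in dimension at least $d-2T$.

Let $\mathcal E'$ be the event on which both of the following hold:

- The inequality in equation 16 holds at every release, and for $A=V_t$ at the end of every round.
- $\langle A_1,\mu\rangle^2/\|A_1\|^2\ge\rho-o(1)$.

Since $k_1\sim n$, the complement of $\mathcal E'$ is negligible for suitable $o(1)$ terms. On $\mathcal E'$, at the end of every round,
$$\|P\mu\|^2\ge\rho-o(1),\qquad D\le v+o(1).\tag{17}$$

Put $\hat D=(\hat s-\|u\|^2)_+$ and $U=(\hat s-\|\mu\|^2)^2$. Gaussian moment bounds give $(\mathbb EU^2)^{1/2}=O(1/d)$. The function $x\mapsto(\|\mu\|^2-x^2)_+$ is $2\|\mu\|$-Lipschitz, so
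$$|\hat D-D|\le\sqrt U+2\|\mu\|\sqrt L .$$
The release at time $t$ increases $L$ by exactly $(\hat D-\langle B,\mu\rangle)^2/\|B\|^2$. On $\mathcal E'$, this is at most
$$\frac{Ck_t}d(U+L)+\frac Cd\,\zeta_t^2,\tag{18}$$
where $\zeta_t$ is standard normal.

### C.3 Accumulated error

The evaluation at time $j+1$ increases $L$ by $\langle q,V_j-\mu\rangle^2$. By Lemma 2, this equals $\tilde\zeta_j^2/h_j$ with $\tilde\zeta_j$ standard normal.

Before the first release $L=0$, and $\sum_{t\ge2}k_t\le h_1=o(d)$. Iterating equation 18 shows that, on $\mathcal E'$, the value $L_t$ at the end of round $t$ satisfies
$$L_t\le e^{Ch_1/d}X_t,\qquad X_t=\sum_{j<t}\frac{\tilde\zeta_j^2}{h_j}+CU+\frac Cd\sum_{j\le t,\ k_j>0}\zeta_j^2 .$$
We have $\mathbb EX_t=\sum_{j<t}1/h_j+O(t/d)$.

Put $\kappa_t=\sum_{j<t}1/h_j+t/d$, so that $\kappa_t\le\kappa_T\to0$. Minkowski's inequality gives $\mathbb EX_t^2\le C\kappa_t^2$. Hence
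$$\mathbb P(X_t>\kappa_T^{1/4})\le C\kappa_T^{1/2}\kappa_t=o(\kappa_t).\tag{19}$$

### C.4 Comparison with the optimal labels

At the end of round $t$, the space $S$ contains $\hat\mu_2,\dots,\hat\mu_t$ and every released block mean. Thus $S+\mathbb RV_t$ contains the range of $\Pi_t$. With $B=P^\perp V_t$, we get
$$\|\Pi_t\mu\|^2\le\|P\mu\|^2+J_t,\qquad J_t=\langle B,\mu\rangle^2/\|B\|^2 .$$
Equations 16 and 17 give
$$\mathbb E[J_t\mathbf 1_{\mathcal E'}]\le(1+o(1))\,v^2h_t/d+O(1/d).$$
On $\mathcal E'\cap\{X_t\le\kappa_T^{1/4}\}$, Lemma 1 bounds the excess error by $(1+o(1))\psi_0(L_t+J_t)$. Elsewhere the excess error is at most $1$. By equation 19,
$$R_t\le(1+o(1))F_t(h)+O(t/d).$$
Finally, for $t\ge2$ we have $t/d\le(2h_1/d)\sum_{j<t}1/h_j=o(F_t(h))$. This proves Theorem 2. ∎

## D COMPLEMENTARY PROOFS

### D.1 Proof of Remark 1

Let $P$ project onto the span of $\hat\mu_2,\dots,\hat\mu_t$. Put $z=\hat\mu_1-\mu$ and $B=P^\perp\hat\mu_1$. The *OSCL* vector is $u=\hat\mu_1-cB/\|B\|^2$, so
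$$\|u-\Pi_t\mu\|^2=\|Pz\|^2+\frac{(\langle B,z\rangle-c)^2}{\|B\|^2}.$$
Without feedback, $z$ is independent of $P$, so $\mathbb E\|Pz\|^2=(t-1)/n$. The variable
$$\langle B,z\rangle-c=\langle P^\perp\mu,z\rangle+\|P^\perp z\|^2-c$$
has second moment $O(1/d+t^2/d^2)$. Outside a negligible event, $\|B\|^2\ge c/2$ and $\|\Pi_t\mu\|^2\ge\rho/2$. Lemma 1, with projector $\Pi_t$ and $J=0$, gives regret $O(t/d)$. ∎

### D.2 Proof of Proposition 1

Reserve $h=\lceil\sqrt{Td}\,\rceil$ samples of every task. In this section, $V_\tau$ is the mean of the reserve of task $\tau$, and $A_\tau$ is the mean of its other samples. At time $t$, let $P$ project onto the span of $A_1,\dots,A_t$, and publish the direction of $PV_\tau$ for task $\tau$.

Let $\mathcal G$ be generated by the stream's seed and the vectors $A_j$ and $PV_j$ for $j\le t$. The means $\mu_1,\dots,\mu_t$ are $\mathcal G$-measurable. The induction of Lemma 2 applies, with each new task contributing one more fresh Gaussian vector $V_j-\mu_j$. It shows that, given $\mathcal G$, the columns of $\Xi=P^\perp[V_j-\mu_j]_{j\le t}$ are independent with law $\mathcal N(0,P^\perp/h)$. It also shows that each revealed coordinate of $V_\tau-\mu_\tau$ has law $\mathcal N(0,1/h)$. Hence $L=\|P(V_\tau-\mu_\tau)\|^2$ has mean $t/h$.

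The matrix $Z=[A_j-\mu_j]_{j\le t}$ is $\mathcal G$-measurable and has independent $\mathcal N(0,1/(n-h))$ entries. Since $P^\perp A_j=0$,
$$B:=P^\perp[V_1,\dots,V_t]=\Xi-P^\perp Z,$$
and $\nu=P^\perp\mu_\tau$ satisfies $\|\nu\|\le\|Z\|_{\rm op}$.

Outside a negligible event, $\|Z\|_{\rm op}\le C$ and $\sigma_{\min}(\Xi)\ge\frac12\sqrt{d/h}$. Since $d/h\to\infty$, this implies $\sigma_{\min}(B)\ge\frac13\sqrt{d/h}$. The range of $\Pi_t$ lies in the sum of the ranges of $P$ and $B$, so
$$\|\Pi_t\mu_\tau\|^2-\|P\mu_\tau\|^2\le\frac{9h}d\|B^\top\nu\|^2\le J:=\frac{18h}d\big(\|Z\|_{\rm op}^4+\|\Xi^\top\nu\|^2\big).$$
We have $\mathbb E[\|\Xi^\top\nu\|^2\mid\mathcal G]=t\|\nu\|^2/h$, and therefore $\mathbb EJ=O((h+t)/d)$.

The noise $A_\tau-\mu_\tau$ is independent of $\mu_\tau$. So, outside a negligible event,
$$\|P\mu_\tau\|\ge\frac{\langle A_\tau,\mu_\tau\rangle}{\|A_\tau\|}\ge\frac{\|\mu_\tau\|^2}{2(\|\mu_\tau\|+C)},$$
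which is at least a positive constant. Lemma 1, applied to $\mu_\tau$, bounds the regret by $O(t/h+(h+t)/d)=O(\sqrt{T/d})$.

Nearly minimax learners are therefore consistent. Remark 2, applied to their classifiers for task 1, gives $\max(R_1,R_T)\ge(1-o(1))\Gamma\sqrt{(T-1)/d}$, which is the matching lower bound. ∎
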